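\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pat}{\mathcal{P}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE\bf An exact condition for secure distributed filtering
over strongly connected finite-rate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a strongly connected network with finite-rate links can
track a linear plant with bounded worst-case error while the observations
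of up to $s$ unknown agents are falsified. The compromised set may be
fixed or may move at every step. Processors and links are reliable, and
bounds on the noises and the initial errors are known. Two conditions are
sufficient, and they are necessary if the process noise bound is positive.
The first is detectability after erasing $2s$ observations per step. The
second is that every proper group of agents receives more bits per step
than the entropy that $s$ erasures can hide from it. Unknown
falsifications therefore cost the same rate as announced erasures. The
filter allows arbitrarily unstable dynamics and uses one exchange per
step, and its error decays exponentially to a level proportional to the
noise bounds. It is not computationally efficient.
\end{abstract}

\section{Introduction}
Networked monitoring systems rely on sensors that are exposed and easy to
spoof. If the plant is unstable, the agents must resolve new uncertainty
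as fast as it appears. They must do so over limited links, and without
knowing which observations to believe.

For a central estimator and a fixed set of $s$ compromised sensors, the
limits are known. Exact reconstruction requires $2s$-sparse observability
\cite{fawzi,shoukry,chong}, and bounded error under bounded noise is
equivalent to $2s$-sparse detectability \cite{nakahira}. In networks,
saturated innovations were used for static parameters in \cite{chen}. He,
Ren, Sandberg and Johansson \cite{he19} combined saturation with several
consensus rounds per step and gave a sufficient condition for bounded
error with an unstable plant. They extended it to moving attacks in
\cite{he22}. For $N$ agents and $n\ge2$ states, their condition forces
$s<N/(n+1)$ and $\norm{A}_2<n/(n-1)$; see Proposition~\ref{prop_compare}.
Other designs need communication much faster than sampling \cite{an}, a
common basis for the unobservable subspaces \cite{lee}, or, against the
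stronger Byzantine adversary, a robust graph \cite{mitra}. The sharpest
result we know is due to Mao and Tabuada \cite{mao}. They show that
$2s$-sparse detectability is necessary and sufficient with one exchange
per step, for a noise-free plant and a fixed compromised set, under a
spectral assumption that confines the unstable eigenvalues to
$|\lambda-1|<1$.

All these distributed filters exchange real vectors. With unlimited
messages the agents could simply flood their observations, so the question
is how much communication security requires. Data-rate limits without
attacks are treated in \cite{tatikonda,nair,matveev}, and Gaussian
networks in \cite{gauss}. Source coding with Byzantine sensors was studied
in \cite{kosut} for memoryless sources and a single decoder.

This paper makes three contributions.
1) We replace the sufficient condition of \cite{he19,he22} by one that is
necessary and sufficient for the existence of a secure filter, whenever
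process noise is present. It covers every linear plant, every strongly
connected graph, all positive link rates, and both fixed and moving
attacks.
2) We show that although detectability must survive $2s$ erasures, the
rates need only cover $s$ erasures. To reach this threshold we construct a
filter whose agents verify their estimates, with no probability of error,
in a vanishing fraction of the communication time.
3) We bound the error by a multiple of the noise bounds plus an
exponentially decaying term. The bound of \cite{he19} contains an attack
term that remains without noise, and \cite{he22} obtains convergence only
once all compromised sensors have been detected.

Section~\ref{sec_form} sets up the problem and Section~\ref{sec_filter}
describes the filter. Section~\ref{sec_analysis} states and proves the
results. Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con}
concludes.

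\section{Problem Formulation}\label{sec_form}
\subsection{Notations}
Logarithms have base two. The restriction of $A$ to an invariant subspace
$U$ is $A|_U$, with determinant $1$ if $U=\{0\}$. The closed Euclidean
unit ball is $\B$, and $|\phi|_{\mathbb Z}$ is the distance from $\phi$ to
the nearest integer. Rounding a vector means rounding each coordinate to a
nearest integer by a fixed rule.

\subsection{Graph Preliminaries}
The agents form a directed graph $(\V,\mathcal E)$ with
$\V=\{1,\dots,N\}$ and $N\ge2$. A link $e=(j,i)$ has rate $R_e>0$. At time
$t\ge0$ it carries $\lfloor R_e(t+1)\rfloor-\lfloor R_et\rfloor$ bits from
$j$, which reach $i$ at time $t+1$. An undirected edge is a pair of links.
For $S\subseteq\V$, let $R(S)$ be the total rate of the links that enter
$S$ from outside.

\subsection{System model}
The plant and the observations are
\begin{equation}\label{eq_sys}
\begin{split}
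x(t+1)&=Ax(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t)+a_i(t),\quad i\in\V,
\end{split}
\end{equation}
with state $x(t)\in\mathbb R^n$, noises $w,v_i$ and attack signals $a_i$.
The matrices $A$ and $C_i$ are arbitrary.

\begin{assumption}\label{ass_b}
For all $i$ and $t$, $\norm{w(t)}_2\le b_w$, $\norm{v_i(t)}_2\le b_v$ and
$\norm{\hat x_i(0)-x(0)}_2\le\eta_0$, where $\hat x_i(0)$ is the initial
estimate of agent $i$ and $\eta_0>0$. The agents share a clock and know
these bounds, the matrices, the graph and the rates.
\end{assumption}

\begin{assumption}\label{ass_g}
The graph is strongly connected.
\end{assumption}

Let $X\subseteq\mathbb R^n$ be the spectral subspace of the eigenvalues of
$A$ with $|\lambda|\ge1$. Put $d=\dim X$ and $h(A)=\log|\det(A|_X)|$. We
write $x=x^++x^-$, with $x^+\in X$ and $x^-$ in the stable spectral
subspace.

\subsection{Attack model}
\begin{assumption}\label{ass_a}
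There are unknown sets $\mathcal A(t)\subseteq\V$ with
$|\mathcal A(t)|\le s$ such that $a_i(t)=0$ for $i\notin\mathcal A(t)$.
The other attack signals are arbitrary. In the \emph{fixed model}
$\mathcal A(t)$ is constant, and in the \emph{moving model} it is
unrestricted. The agents know $s$ and the model. All agents run the filter
correctly, and messages are not altered.
\end{assumption}

In the fixed model let $p=1$. In the moving model let $p\ge1$ be the least
integer such that $\lambda^p=\mu^p$ whenever $\lambda,\mu$ are eigenvalues
of $A|_X$ and $\lambda/\mu$ is a root of unity. A \emph{pattern} is a
tuple $\Pat=(\Pat_0,\dots,\Pat_{p-1})$ of subsets of $\V$, and
$|\Pat|=\max_r|\Pat_r|$. The unstable states that $\Pat$ hides from $S$
form the $A^p$-invariant subspace
\begin{align*}
U(S,\Pat)=\{z\in X:\ &C_iA^{kp+r}z=0\text{ for all }k\ge0,\\
&0\le r<p,\ i\in S\setminus\Pat_r\}.
\end{align*}

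\begin{definition}(Hidden entropy)
For $S\subseteq\V$,
\[
h_s(S)=\max_{|\Pat|\le s}\ \frac1p\log\big|\det(A^p|_{U(S,\Pat)})\big|.
\]
\end{definition}

\begin{remark}
If $p=1$, then $h_s(S)$ is the largest value of $\sum\log|\lambda|$ over
the undetectable modes of $S$ after at most $s$ of its sensors are
removed. In all cases $0\le h_s(S)\le h(A)$.
\end{remark}

\subsection{Problems of Interest}
A \emph{distributed filter} is a family of deterministic rules. They give
the messages and the estimate $\hat x_i(t)$ of agent $i$ at time $t$ as
functions of $\hat x_i(0)$, $y_i(0),\dots,y_i(t)$ and the bits received so
far. The filter is \emph{secure} if
\[
\limsup_{t\to\infty}\ \sup\ \max_{i\in\V}\norm{\hat x_i(t)-x(t)}_2<\infty,
\]
where the supremum is over all admissible initial conditions, noises and
attacks. We ask two questions.

1) For which plants, graphs, rates and $s$ does a secure filter exist?

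2) How can one be built, and how does its error depend on the noise
bounds?

\section{Secure Distributed Filter: SDAF}\label{sec_filter}
The secure distributed audited filter (SDAF) works in frames. In each
frame the agents guess which recent observations were compromised and
refine their estimates as if the guess were right. They check each
refinement and change the guess if the check fails.

Several ingredients are borrowed. Data are carried by random linear
network coding \cite{ho}. Transmitting optimistically, testing equality by
local linear hashes and retrying a bounded number of times follows Liang
and Vaidya \cite{liang}. We superimpose each test on the next
transmission, in the manner of block Markov coding \cite{cover}. Settling
a disagreement by naming one digit goes back to Orlitsky \cite{orlitsky},
and our rule for selecting a consistent guess adapts that of \cite{chong}
to numbers modulo one.

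The parameters are $\rho,\epsilon\in(0,1)$, $c_0>0$, a large integer
$\ell$, a network code and a family of masks. They are chosen in
Section~\ref{subs_proof}.

\subsection{Local data}
Put $\delta(t)=\rho^t\eta_0+b_w+b_v$. Agent $i$ estimates the stable part
by $\hat x_i^-(t)=A^t\hat x_i^-(0)$. If $d=0$ nothing else is needed, so
assume $d\ge1$. Choose a Euclidean norm $\norm{\cdot}$ on $X$ in which
$\alpha:=\norm{\rho(A|_X)^{-1}}<1$, and identify $X$ isometrically with
$\mathbb R^d$. Let $F=(A|_X/\rho)^p$. Then $\norm{F^{-1}}<1$.

Consider sequences $G=(G(0),\dots,G(m-1))$ of subsets of $\V$, taken to be
constant in the fixed model. Choose $m$ so that each $G$ admits integers
$k_0\ge0$, $g\ge1$ and a pattern $\Pat^G$ with
\begin{equation}\label{eq_ap}
G((k_0+jg)p+r)=\Pat_r^G,\quad 0\le j<n,\ 0\le r<p,
\end{equation}
and fix one such choice for each $G$. In the fixed model $m=n$ works. In
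the moving model we use van der Waerden's theorem \cite{vdw}: for given
$n$ and a given number of colors, every coloring of a sufficiently long
interval of integers has a monochromatic $n$-term arithmetic progression.
We apply it with $k$ colored by $(G(kp),\dots,G(kp+p-1))$.

A \emph{hypothesis} is such a sequence $H$ with all $|H(t)|\le s$. Let $K$
be the number of hypotheses, and fix an order on them. Put
$U^H(S)=U(S,\Pat^H)$. Let $\Pi_i^H$ be the orthogonal projection of $X$
with kernel $U^H(\{i\})$. Stack these into $\Pi^H:X\to\mathbb R^{Nd}$,
with pseudoinverse $\Lambda^H$. Fix $c_1,c_2\ge1$ such that, for all $H$,
$u\in X$ and $S\ne\emptyset$,
\begin{equation}\label{eq_c}
\begin{split}
2\sqrt{Nd}\,\norm{\Lambda^H}&\le c_1,\\
\dist(u,U^H(S))&\le c_2\max_{i\in S}\norm{\Pi_i^Hu}_\infty .
\end{split}
\end{equation}
The constant $c_2$ exists because the two sides are seminorms with the
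same kernel. Set $\kappa=51c_1c_2$.

In a frame that starts at time $t_k$, agent $i$ records
\[
Y_i(t)=\frac{y_i(t_k+t)-C_i\hat x_i^-(t_k+t)}{c_0\delta(t_k)},
\quad 0\le t<m.
\]
Consider the equations $C_iA^tu=Y_i(t)$ in the unknown $u\in X$. Let
$\zeta_i^H$ be the minimum-norm least-squares solution of those equations
of agent $i$ for which $i\notin H(t)$. For hypotheses $H,G$, take the
corresponding solution of all equations in the network with
$i\notin H(t)\cup G(t)$. It has the form $\sum_i\zeta_i^{H,G}$, where
$\zeta_i^{H,G}=\zeta_i^{G,H}$ is a linear function of $Y_i$ alone. The
family $\zeta$ of all these locally computed vectors is called the
\emph{data}.

\subsection{One attempt}
Let $\pi$ be a prime in $[2^{\sqrt\ell},2^{\sqrt\ell+1}]$, let $\mathbb F$
be the field with $\pi$ elements, and put
\begin{align*}
M&=\lceil N/\epsilon\rceil,& Z&=(2M+1)\kappa\norm{F}^{M\ell},\\
\sigma_e&=(1-\epsilon)pR_e,& r_e&=\lfloor\sigma_e\ell/(M\log\pi)\rfloor.
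\end{align*}
Let $\nu$ be the least integer with $\pi^\nu>4Z$. For an integer vector
$q$, let $D(q)$ list the $\nu$ base-$\pi$ digits of each coordinate modulo
$\pi^\nu$, as elements of $\mathbb F$.

A \emph{network code} runs for $M$ rounds on an input $\omega=(\omega_i)$,
with $\omega_i\in\mathbb F^{d\nu}$. The \emph{view} of agent $i$ consists
of $\omega_i$ and the symbols it has received. In each round, link
$e=(j,i)$ carries $r_e$ symbols. They are the product of the current view
of $j$ with a matrix that depends on $e$ and the round. A round occupies
as many sampling steps as the links need. Write $W_i\omega$ for the final
view of $i$, and $\mu_e\omega\in\mathbb F^{Mr_e}$ for all symbols sent on
$e$. Both are linear in $\omega$. The \emph{masks} are matrices
$\Gamma_{e,b}\in\mathbb F^{Mr_e\times Nd\nu}$, $1\le b\le M$.

For $\hat z\in X$, define the set of candidate words
\begin{align*}
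\mathcal Q^H(\hat z)=\{q\in\mathbb Z^{Nd}:\ &\norm{q-\Pi^Hu}_\infty\le2\\
&\text{for some }u\in F^\ell(\hat z+\kappa\B)\}.
\end{align*}

An \emph{attempt} takes a hypothesis $H$, data $\zeta$ and estimates
$\hat z_{i,0}\in X$. Let $\zeta_{i,b}^G$ and $\zeta_{i,b}^{G,G'}$ denote
the data multiplied by $F^{-(M-b)\ell}$. The attempt has four steps, run
in time slots of fixed length.

\emph{Step 1 (layers $b=1,\dots,M$).} Agent $i$ rounds
$\Pi_i^H\zeta_{i,b}^H$ to $q_{i,b}\in\mathbb Z^d$. The network code is run
on the inputs $D(q_{i,b})$. If $b\ge2$, the sender on $e=(j,i)$ adds
$\Gamma_{e,b-1}D(\hat q_{j,b-1})$ to its $Mr_e$ symbols, and the receiver
subtracts $\Gamma_{e,b-1}D(\hat q_{i,b-1})$ before entering them in its
view. After the $M$ rounds, agent $i$ selects a word
$\hat q_{i,b}\in\mathcal Q^H(\hat z_{i,b-1})$ for which
$W_iD(\hat q_{i,b})$ equals its view. It sets
$\hat z_{i,b}=\Lambda^H\hat q_{i,b}$. If there is no such word, it raises
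an alarm and continues with $\hat q_{i,b}=0$.

\emph{Step 2 (closing check).} On each link $e=(j,i)$, agent $j$ sends
$\Gamma_{e,M}D(\hat q_{j,M})$. Agent $i$ raises an alarm if this differs
from $\Gamma_{e,M}D(\hat q_{i,M})$.

\emph{Step 3 (audit).} For a vector $\theta$ known to all agents, the
\emph{fingerprint} $\Phi_b(\theta)$ is computed as follows. For every pair
of hypotheses $G,G'$, each agent $i$ floods
$\langle\theta,\zeta_{i,b}^{G,G'}\rangle$ modulo $1$, rounded to a
multiple of $1/(100N)$. Let $\phi(G,G')$ be the sum of these $N$ numbers.
Then $\Phi_b(\theta)=\phi(G,G)$ for the first $G$ such that
$|\phi(G,G')-\phi(G,G)|_{\mathbb Z}\le0.04$ for all $G'$.

For each $b\ge1$ and each hypothesis $G$, agent $i$ forms
\[
\chi=\Pi_i^G(\hat z_{i,b}-\zeta_{i,b}^G).
\]
If $50c_1<\norm{\chi}_\infty\le Z+1$, it floods a \emph{challenge}. This
consists of an index $j$ with $|\chi_j|=\norm{\chi}_\infty$ and the
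integer $g$ with $2^{-g}|\chi_j|\in[\frac14,\frac12)$. Let $\theta$ be
$2^{-g}$ times column $j$ of $\Pi_i^G$. The network computes
$\Phi_b(\theta)$, and agent $i$ raises an alarm if
$|\Phi_b(\theta)-\langle\theta,\hat z_{i,b}\rangle|_{\mathbb Z}>\frac18$.

\emph{Step 4 (verdict).} The alarms are flooded. If there is none, the
attempt is \emph{accepted}, with outputs $\hat z_{i,M}$.

\subsection{Frames}
Put $J=KM$, $\tau=(JM-1)p\ell$ and $t_k=k\tau$. For $t<\tau$, agent $i$
outputs $A^t\hat x_i(0)$. Frame $k\ge0$ occupies $[t_k,t_{k+1})$ and is
given in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Secure Distributed Audited Filter, frame $k$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Prediction:} Record $m$ observations and form $\zeta$. Let
$\bar x_i=A^\tau\check x_i(k-1)$, or $\bar x_i=\hat x_i^+(0)$ if $k=0$.
Set $\hat z_i=F^{-JM\ell}\bar x_i/(c_0\delta(t_k))$ and $j=1$. Let $H$ be
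the first hypothesis.
\STATE \textbf{Refinement:} While $j\le J$, run an attempt with $H$, the
data $F^{-(J-j)M\ell}\zeta$ and the estimates $\hat z_i$. If it is
accepted, replace each $\hat z_i$ by its output and increase $j$ by one.
Otherwise replace $H$ by the next hypothesis.
\STATE \textbf{Output:} Set $\check x_i(k)=c_0\delta(t_k)\hat z_i$. For
$t_{k+1}\le t<t_{k+2}$, output
$\hat x_i(t)=A^{t-t_k}\check x_i(k)+\hat x_i^-(t)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
An agent whose estimate disagrees with its own sensor cannot tell which of
the two is wrong. The audit resolves such a disagreement with
$O(\log\ell)$ bits. As a result, the equality test performed by the masks
has to exclude only errors that are hidden by the true compromised set.
This is why the rates involve $h_s$ and not $h_{2s}$.
\end{remark}

\section{Performance analysis}\label{sec_analysis}
\subsection{Boundedness of estimation error}
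\begin{theorem}\label{thm_main}
Let Assumptions \ref{ass_b}--\ref{ass_a} hold, in either attack model.
Consider the conditions
\begin{align}
U(\V,\Pat)&=\{0\}&&\text{whenever }|\Pat|\le2s,\label{cond_D}\\
R(S)&>h_s(S)&&\text{whenever }\emptyset\ne S\subsetneq\V.\label{cond_R}
\end{align}

1) If both hold, the parameters of the SDAF can be chosen so that, for all
$i\in\V$, $t\ge0$ and all admissible initial conditions, noises and
attacks,
\begin{equation}\label{eq_bound}
\norm{\hat x_i(t)-x(t)}_2\le c\,(\rho^t\eta_0+b_w+b_v).
\end{equation}
The constants $c<\infty$ and $\rho<1$ do not depend on $\eta_0,b_w,b_v$.

2) If $b_w>0$ and either condition fails, no distributed filter is secure.
\end{theorem}

\begin{remark}
For $p=1$, condition \eqref{cond_D} is $2s$-sparse detectability. If no
ratio of two distinct eigenvalues of $A|_X$ is a root of unity, then $p=1$
in both models, so the two models have the same conditions. The necessity
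of \eqref{cond_R} is proved with an attacker who only zeroes observations
on a known schedule. Under \eqref{cond_D}, arbitrary falsification thus
needs no more rate than announced erasure.
\end{remark}

\begin{remark}
The theorem does not optimize accuracy or computation. The constant $c$
can be very large, and we do not claim that \eqref{eq_bound} is
numerically smaller than the bound of \cite{he19} at a given noise level.
The code and masks are obtained by a probabilistic argument, decoding is
by exhaustive search, and $K$ is very large, especially in the moving
model. The filters of \cite{he19,he22} are much simpler, and that of
\cite{mao} needs no bound on the initial error.
\end{remark}

\subsection{Feasibility of Conditions \eqref{cond_D} and \eqref{cond_R}}
\begin{corollary}\label{cor}
Let Assumptions \ref{ass_b}--\ref{ass_a} hold with $b_w>0$. Suppose that
every nonempty proper subset of $\V$ is entered by at least $k$ links, and
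that every link has rate greater than $h(A)/k$. Then a secure filter
exists if and only if \eqref{cond_D} holds.
\end{corollary}
\begin{proof}
We have $R(S)>h(A)\ge h_s(S)$, so \eqref{cond_R} holds.
\end{proof}

With $k=1$, one message of $\lfloor h(A)\rfloor+1$ bits per link and step
suffices on every connected undirected graph, for all $N$ and $s$ that
satisfy \eqref{cond_D}. The real-valued messages of \cite{he19,he22,mao}
can carry these bits.

We now compare \eqref{cond_D} with the conditions of \cite{he19,he22}.
There each $C_i$ is a unit row vector, and we take $a=\norm{A}_2\ge1$ and
$b_w>0$. Let $\lambda_0$ be the minimum of
$\lambda_{\min}(\sum_{i\in I}C_i^\top C_i)$ over $|I|=N-s$. Condition (10)
of \cite{he19}, with $s$ compromised agents, and condition (9) of
\cite{he22} each imply
\begin{equation}\label{eq_old}
a\Big(1-\frac{k^*\lambda_0}{N}\Big)<1-\frac{s\beta}{N\eta_0}
\end{equation}
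for some $\beta>0$ and $0<k^*\le\min\{1,\beta/\eta_0\}$.

\begin{proposition}\label{prop_compare}
In this setting, \eqref{eq_old} implies \eqref{cond_D} in both attack
models. It also implies $s<N/(n+1)$ and, if $n\ge2$, $a<n/(n-1)$.
\end{proposition}
\begin{proof}
Taking traces gives $\lambda_0\le(N-s)/n$. The right side of
\eqref{eq_old} is at most $1-k^*s/N$ and $a\ge1$, so $\lambda_0>s$. Hence
$s<N/(n+1)$. Also $a(1-1/n)\le a(1-k^*\lambda_0/N)<1$. Removing $s$
further agents lowers the smallest eigenvalue by at most $s$. So any
$N-2s$ of the $C_i$ have rank $n$, which gives \eqref{cond_D}.
\end{proof}

Neither restriction is needed in Theorem~\ref{thm_main}. For example, if
$A=aI_n$ and any $n$ of the $C_i$ are independent, then \eqref{cond_D}
holds for every $a\ge1$ and every $s\le(N-n)/2$.

\subsection{Proof of Theorem \ref{thm_main}: sufficiency}\label{subs_proof}
Assume \eqref{cond_D} and \eqref{cond_R}. Put
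\[
f^H(S)=\log|\det(F|_{U^H(S)})|,\quad \sigma(S)=(1-\epsilon)pR(S).
\]
Then $f^H(S)\le ph_s(S)+pn\log(1/\rho)$. By \eqref{cond_R} we can fix
$\rho<1$, larger than the moduli of all stable eigenvalues, and
$\epsilon>0$ such that
\begin{equation}\label{eq_gap}
f^H(S)<(1-\epsilon)\sigma(S)\quad\text{for all $H$ and }
\emptyset\ne S\subsetneq\V.
\end{equation}
All eigenvalues of $F$ lie outside the unit circle, so $f^H(S)$ does not
increase when $S$ grows. By \eqref{cond_D}, $U^H(\V)=\{0\}$. Hence
$f^H(\V)=0=\sigma(\V)$ and $\Lambda^H\Pi^H=I$, and \eqref{eq_c} gives
\begin{equation}\label{eq_inv}
\norm{q-\Pi^Hu}_\infty\le2\ \Longrightarrow\ \norm{\Lambda^Hq-u}\le c_1.
\end{equation}

Below, the constants in $O(\cdot)$ do not depend on $\ell$, time, the
signals or $\eta_0,b_w,b_v$. The notation $o(\ell)$ refers to
$\ell\to\infty$ with the same uniformity. We have $\nu=O(\sqrt\ell)$ and
$Mr_e\log\pi=\sigma_e\ell-o(\ell)$. The choice of $\rho$ gives
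\begin{equation}\label{eq_stable}
\norm{\hat x_i^-(t)-x^-(t)}_2=O(\delta(t)).
\end{equation}

We say that $\zeta$ \emph{describes $z\in X$ through $H^*$} if
\begin{equation}\label{eq_desc}
\norm{\Pi_i^{H^*}(\zeta_i^{H^*}-z)}\le1,\qquad
\Big\lVert\sum_{j\in\V}\zeta_j^{H^*,G}-z\Big\rVert\le1
\end{equation}
for all agents $i$ and hypotheses $G$. The map $F^{-1}$ is a contraction
that preserves each $U^{H^*}(\{i\})$. So $F^{-1}\zeta$ then describes
$F^{-1}z$ through $H^*$.

\begin{lemma}\label{lem_data}
There is $c_0$, independent of $\ell,\eta_0,b_w,b_v$, such that the data
of each frame $k$ describe $z=x^+(t_k)/(c_0\delta(t_k))$ through the
hypothesis $H^*(t)=\mathcal A(t_k+t)$.
\end{lemma}
\begin{proof}
Let $G$ be a sequence as in \eqref{eq_ap}. Suppose that $u\in X$ satisfies
$C_iA^tu=0$ for all $t<m$ with $i\notin G(t)$. We claim that
$u\in U(\{i\},\Pat^G)$.

Put $B=A^p|_X$ and let $i\notin\Pat_r^G$. By \eqref{eq_ap} and the
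Cayley--Hamilton theorem, $C_iA^r\psi(B^g)B^{k_0}u=0$ for every polynomial
$\psi$. In the fixed model we may take $g=1$. In the moving model, by the
choice of $p$, the map $\lambda\mapsto\lambda^g$ is injective on the
spectrum of $B$, and its derivative does not vanish there. Hermite
interpolation of its local inverse shows that $B$ is a polynomial in
$B^g$. Since $B$ is invertible, every $B^{k-k_0}$ is then a polynomial in
$B^g$. This proves the claim.

By \eqref{eq_sys} and \eqref{eq_stable}, we have
$Y_i(t)=C_iA^tz+O(1/c_0)$ for $i\notin H^*(t)$. A minimum-norm
least-squares solution of such equations differs from $z$ by an element of
their kernel plus $O(1/c_0)$. For $\zeta_i^{H^*}$, the claim places this
kernel in $U^{H^*}(\{i\})$. For $\sum_j\zeta_j^{H^*,G}$, apply the claim
to the sequence $H^*(t)\cup G(t)$. Its pattern has size at most $2s$, so
the kernel is zero by \eqref{cond_D}. A large $c_0$ now gives
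\eqref{eq_desc}.
\end{proof}

The next lemma supplies the counts for two union bounds.

\begin{lemma}\label{lem_count}
1) Fix $C\ge1$. Uniformly in $z',z''\in X$, the points of
$(z'+CF^\ell\B)\cap(z''+U^H(S)+C\B)$ have $O(2^{\ell f^H(S)})$ distinct
roundings.

2) Given $q-q'\in\mathbb Z^{Nd}$, the vector $D(q)-D(q')$ has at most
$2^{Nd\nu}=2^{o(\ell)}$ possible values. If $\norm{q-q'}_\infty\le4Z$, a
coordinate of $q$ and the same coordinate of $q'$ have the same digits
only if they are equal.
\end{lemma}
\begin{proof}
1) Write $U=U^H(S)$ and $\B_U=\B\cap U$. Translated by one of its points,
the set lies in $2CF^\ell\B\cap(U+2C\B)$. Take a point $u+u'$ of the
latter set, with $u\in U$ and $\norm{u'}\le2C$. Then
$\norm{F^{-\ell}u}\le4C$, so the point is within $2C$ of
$E=4CF^\ell\B_U$. Since $\B_U\subseteq F^\ell\B_U$, comparing volumes in
$U$ shows that a maximal $1$-separated subset of $E$ has at most
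$(8C+1)^d2^{\ell f^H(S)}$ points. That many balls of radius $2C+1$ cover
the set, and each ball yields $O(1)$ roundings.

2) Adding $q-q'$ to $q'$ in base $\pi$ shows that $D(q)-D(q')-D(q-q')$ is
a vector of carries, with entries in $\{0,1\}$. The last statement follows
from $\pi^\nu>4Z$.
\end{proof}

The following lemma does not involve the attacker. It adapts random linear
network coding \cite{ho} to the candidate sets.

\begin{lemma}\label{lem_code}
For all large $\ell$ there is a network code such that
$W_iD(q)\ne W_iD(q')$ for all $i,H,\hat z$ and all distinct
$q,q'\in\mathcal Q^H(\hat z)$.
\end{lemma}
\begin{proof}
For such $q,q'$ there is $u\in2\kappa F^\ell\B$ with
$\norm{q-q'-\Pi^Hu}_\infty\le4$. In particular $\norm{q-q'}_\infty\le4Z$.
Let $\omega=D(q)-D(q')$. By Lemma~\ref{lem_count}, the set
$S_0=\{j:\omega_j=0\}$ equals $\{j:q_j=q_j'\}$, so $S_0\ne\V$. If $S_0$ is
empty, all views differ. Otherwise \eqref{eq_c} gives
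$\dist(u,U^H(S_0))\le4c_2$. The rounding of $u$ leaves $O(1)$ choices for
$q-q'$. By Lemma~\ref{lem_count}, at most $2^{\ell f^H(S_0)+o(\ell)}$
vectors $\omega$ arise for given $H$ and $S_0$, over all $\hat z$.

Choose all matrices of the code independently and uniformly, and fix one
such $\omega$. Let $S_t$ be the set of agents whose view on input $\omega$
is zero after $t$ rounds, so that $S_t\subseteq S_{t-1}$. Call round $t$
\emph{stalled} if $S_t=S_{t-1}\ne\emptyset$. Given the earlier rounds, the
links entering $S_{t-1}$ carry independent uniform vectors, and a stall
requires all of them to vanish. Its conditional probability is therefore
at most $2^{-\ell\sigma_*/M+o(\ell)}$, where
$\sigma_*=\min_{\emptyset\ne S\subseteq S_0}\sigma(S)$.

If $W_i\omega=0$ for some $i$, then $S_M\ne\emptyset$, and at least
$M-N\ge(1-\epsilon)M$ rounds are stalled. This has probability at most
$2^M2^{-(1-\epsilon)\ell\sigma_*+o(\ell)}$. By \eqref{eq_gap} and the
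monotonicity of $f^H$, we have $(1-\epsilon)\sigma_*>f^H(S_0)$. So the
union bound over $H$, $S_0$ and $\omega$ tends to zero.
\end{proof}

Fix such a code. Call an attempt \emph{proper for $(z,H^*)$} if its data
describe $z$ through $H^*$ and $\norm{u_{i,0}}\le\kappa$ for all $i$,
where
\[
z_b=F^{-(M-b)\ell}z,\qquad u_{i,b}=\hat z_{i,b}-z_b.
\]
The hypothesis $H$ used in the attempt may differ from $H^*$. If
$\hat q_{i,b}\in\mathcal Q^H(\hat z_{i,b-1})$ for all $i$ and $b\ge1$,
then \eqref{eq_inv} and $c_1\B\subseteq\kappa F^\ell\B$ give
\begin{gather}
u_{i,b}\in F^\ell(u_{i,b-1}+2\kappa\B),\label{eq_rec}\\
\norm{\hat q_{j,b}-\hat q_{i,b}-\Pi^H(u_{j,b}-u_{i,b})}_\infty\le6\kappa.
\label{eq_diff}
\end{gather}
By induction, $\norm{u_{i,b}}\le(2b+1)\kappa\norm{F}^{b\ell}$. Hence
\begin{equation}\label{eq_Z}
\norm{u_{i,b}}\le Z,\qquad\norm{\hat q_{j,b}-\hat q_{i,b}}_\infty\le4Z.
\end{equation}

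We next show that the attacker can neither trigger the audit against
correct estimates nor suppress a justified challenge.

\begin{lemma}\label{lem_audit}
Consider a proper attempt with no alarm in Step 1.

1) If $\norm{u_{i,b}}\le c_1$ for all $i$ and $b\ge1$, the audit raises no
alarm.

2) If the audit raises no alarm, then
\begin{equation}\label{eq_cons}
\norm{\Pi_i^{H^*}u_{i,b}}_\infty\le51c_1\quad\text{for all $i$ and }b\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Every challenge has $\norm{\theta}\le2^{-g}<1/(100c_1)$. By
\eqref{eq_desc} and the rounding rule, each $\phi(H^*,G')$ is within
$0.02$ of $\langle\theta,z_b\rangle$ modulo $1$. So $H^*$ passes the
selection test, and the fingerprint is defined. For the selected $G$, the
number $\phi(G,G)$ is within $0.04$ of $\phi(G,H^*)=\phi(H^*,G)$ modulo
$1$. Thus
\[
|\Phi_b(\theta)-\langle\theta,z_b\rangle|_{\mathbb Z}\le0.06.
\]

In case 1) we have $|\langle\theta,u_{i,b}\rangle|\le0.01$. The tested
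quantity is then at most $0.07<\frac18$.

For 2), suppose that \eqref{eq_cons} fails for some $i,b$, and take
$G=H^*$ in the definition of $\chi$. By \eqref{eq_desc},
$\norm{\chi-\Pi_i^{H^*}u_{i,b}}\le1$. With \eqref{eq_Z} this gives
$50c_1<\norm{\chi}_\infty\le Z+1$, so agent $i$ issues a challenge. For
that challenge, $|\langle\theta,u_{i,b}\rangle-2^{-g}\chi_j|\le0.01$, and
so $|\langle\theta,u_{i,b}\rangle|_{\mathbb Z}\ge0.24$. The tested
quantity is at least $0.18>\frac18$, and an alarm is raised.
\end{proof}

\begin{lemma}\label{lem_attempt}
For all large $\ell$, an attempt lasts at most $(M-1)p\ell$ steps, and
there are masks for which every proper attempt has the following
properties.

1) If $H=H^*$, the attempt is accepted.

2) If it is accepted, for any $H$, then
$\norm{\hat z_{i,M}-z}\le\kappa$ for all $i$.
\end{lemma}
\begin{proof}
\emph{Duration.} A round takes at most $(1-\epsilon)p\ell/M+O(1)$ steps,
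and Steps 1 and 2 amount to $M(M+1)$ rounds. There are at most $NMK$
challenges, each with $0<g=O(\ell)$. So Steps 3 and 4 flood $O(\log\ell)$
bits, which takes $O(\log\ell)$ steps by Assumption~\ref{ass_g}. Since
$\epsilon M\ge2$, we have $(M+1)(1-\epsilon)\le M-1-\epsilon$, and the
bound follows.

\emph{Property 1).} Let $H=H^*$ and $q_b=(q_{i,b})_{i\in\V}$. By
\eqref{eq_desc}, $\norm{q_b-\Pi^Hz_b}_\infty\le2$. We show by induction
that $\hat q_{i,b}=q_b$ and $\norm{u_{i,b}}\le c_1$ for all $i$ and
$b\ge1$. In layer $b$ the masks are absent or cancel, so the view of $i$
is $W_iD(q_b)$. Since $\norm{u_{i,b-1}}\le\kappa$, the word $q_b$ lies in
$\mathcal Q^H(\hat z_{i,b-1})$. Lemma~\ref{lem_code} gives
$\hat q_{i,b}=q_b$, and \eqref{eq_inv} gives $\norm{u_{i,b}}\le c_1$. Thus
Steps 1 and 2 raise no alarm. By Lemma~\ref{lem_audit}, neither does
Step 3.

\emph{Property 2).} For $e=(j,i)$, put
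$\Delta_{e,b}=D(\hat q_{j,b})-D(\hat q_{i,b})$ and $\Delta_{e,M+1}=0$.
Suppose that the attempt is accepted. In layer $b$ the view of $j$ is
$W_jD(\hat q_{j,b})$, so its symbols on $e$ before masking are
$\mu_eD(\hat q_{j,b})$. Likewise, the symbols that $i$ obtains after
unmasking are $\mu_eD(\hat q_{i,b})$. Together with Step 2, this yields
\begin{equation}\label{eq_mask}
\Gamma_{e,b}\Delta_{e,b}=-\mu_e\Delta_{e,b+1},\quad
e\in\mathcal E,\ 1\le b\le M.
\end{equation}

A \emph{configuration} is any choice of $H,H^*,z$, estimates
$\hat z_{i,0}$ with $\norm{u_{i,0}}\le\kappa$, and words
$\hat q_{i,b}\in\mathcal Q^H(\hat z_{i,b-1})$ with
$\hat z_{i,b}=\Lambda^H\hat q_{i,b}$, such that \eqref{eq_cons} holds.
This definition does not involve the masks. Every configuration satisfies
\eqref{eq_rec}--\eqref{eq_Z}. By Lemma~\ref{lem_audit}, an accepted proper
attempt produces a configuration that satisfies \eqref{eq_mask}. Let
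$\mathcal S_b$ be the partition of $\V$ into classes of agents with the
same $\hat q_{i,b}$. The \emph{type} of a configuration is
$(H,H^*,\mathcal S_1,\dots,\mathcal S_M)$. There are $O(1)$ types.

We count the families $\Delta=(\Delta_{e,b})$ that arise from one type.
Let $\bar u_{i,b}$ be the rounding of $u_{i,b}$. There are $O(1)$ choices
for $(\bar u_{i,0})_i$. The agents of a class $S\in\mathcal S_b$ share one
error $u_{i,b}$. By \eqref{eq_cons} and \eqref{eq_c}, it lies in
$U^{H^*}(S)+\kappa\B$. By \eqref{eq_rec}, it also lies in
$F^\ell\bar u_{i,b-1}+(2\kappa+\sqrt d)F^\ell\B$, for any $i\in S$. Given
the roundings of layer $b-1$, Lemma~\ref{lem_count} therefore leaves
$O(2^{\ell f^{H^*}(S)})$ choices for its rounding. Given all the
roundings, \eqref{eq_diff} and Lemma~\ref{lem_count} leave $2^{o(\ell)}$
choices for $\Delta$. So the logarithm of the number of families is at
most
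\begin{equation}\label{eq_num}
\ell\sum_{b=1}^M\sum_{S\in\mathcal S_b}f^{H^*}(S)+o(\ell).
\end{equation}

Now choose the masks independently and uniformly, and fix one such
$\Delta$. If $e$ joins two classes of $\mathcal S_b$, then
$\Delta_{e,b}\ne0$ by \eqref{eq_Z} and Lemma~\ref{lem_count}. Its equation
in \eqref{eq_mask} then holds with probability $\pi^{-Mr_e}$,
independently over the pairs $(e,b)$. Each such link enters exactly one
class. So the logarithm of the probability of \eqref{eq_mask} is at most
\begin{equation}\label{eq_prob}
-\ell\sum_{b=1}^M\sum_{S\in\mathcal S_b}\sigma(S)+o(\ell).
\end{equation}
If some $\mathcal S_b\ne\{\V\}$, the sum of \eqref{eq_num} and
\eqref{eq_prob} tends to $-\infty$ by \eqref{eq_gap}. Hence, for large
$\ell$, there are masks for which every configuration satisfying
\eqref{eq_mask} has all $\mathcal S_b=\{\V\}$. With these masks, the
errors $u_{i,M}$ of an accepted proper attempt coincide and lie in
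$U^{H^*}(\V)+\kappa\B=\kappa\B$.
\end{proof}

\begin{remark}
The code and masks are fixed once and may be known to the attacker. The
filter uses no randomness while running.
\end{remark}

To finish part 1), we prove by induction on $k$ that frame $k$ ends in
time and that
\begin{equation}\label{eq_frame}
\norm{\check x_i(k)-x^+(t_k)}\le\kappa c_0\delta(t_k).
\end{equation}
For $k\ge1$, since $F^{-\tau/p}=\rho^\tau A^{-\tau}$ on $X$,
\begin{align*}
&F^{-\tau/p}(\bar x_i-x^+(t_k))
=\rho^\tau\big(\check x_i(k-1)-x^+(t_{k-1})\big)\\
&\qquad-\sum_{j=0}^{\tau-1}\rho^{\tau-1-j}(\rho A^{-1})^{j+1}
w^+(t_{k-1}+j).
\end{align*}
This has norm $O(\delta(t_k))$, because
$\rho^\tau\delta(t_{k-1})\le\delta(t_k)$ and $\alpha<1$. The same bound
holds for $k=0$ by Assumption~\ref{ass_b}. Let $z$ and $H^*$ be as in
Lemma~\ref{lem_data}. Since $JM\ell=\tau/p+\ell$, the initial $\hat z_i$
is within $O(\alpha^{p\ell})$ of $F^{-JM\ell}z$. Fix $\ell$ so large that
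this distance is at most $\kappa$, that $m\le p\ell$, and that
Lemma~\ref{lem_attempt} applies.

By Lemmas \ref{lem_data} and \ref{lem_attempt}, every attempt with counter
$j$ is then proper for $(F^{-(J-j)M\ell}z,H^*)$. The hypothesis $H^*$ is
never rejected, so the frame has at most $K-1$ rejections. Its duration is
at most
\begin{align*}
&m+(J+K-1)(M-1)p\ell\\
&\qquad=m+(JM-K-M+1)p\ell\le\tau.
\end{align*}
The last accepted attempt gives \eqref{eq_frame}. Each output predicts
over fewer than $2\tau$ steps, and
$\delta(t_k)\le\rho^{-2\tau}\delta(t)$ for $t<t_{k+2}$. So
\eqref{eq_frame}, \eqref{eq_stable} and, for $t<\tau$,
Assumption~\ref{ass_b} yield \eqref{eq_bound}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm_main}: necessity}
We use the standard arguments of volume growth \cite{nair} and
indistinguishability \cite{fawzi,nakahira}. Let $U=U(S,\Pat)$ have
dimension $d'\ge1$, and put $\xi=\log|\det(A^p|_U)|\ge0$. Consider the
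runs with $x(0)=\hat x_i(0)=0$ and $v_i=0$ in which $w(kp-1)$, $k\ge1$,
ranges over the ball of radius $b_w$ in $U$, and $w(t)=0$ at all other
times. In these runs $x(kp)\in U$, and $C_ix(t)=0$ for
$i\in S\setminus\Pat_{t\bmod p}$.

Suppose that \eqref{cond_R} fails for $S$. Since $R(S)>0$, there is $\Pat$
with $|\Pat|\le s$, $U\ne\{0\}$ and $pR(S)\le\xi$. Let the attacker zero
the observations of $\Pat_{t\bmod p}$ at time $t$. All observations in $S$
are then zero. So the estimates in $S$ at time $kp$ depend only on the
string of bits sent into $S$ before time $kp$.

For each such string that occurs, take the closure of the set of
compatible states $x(kp)$. Let $V_k$ be the largest $d'$-dimensional
volume of these sets, and let $n_k$ be the number of bits sent into $S$
during $[kp,(k+1)p)$. A maximizing string has at most $2^{n_k}$
extensions. For one of them, the compatible states $x(kp)$ have a nonempty
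compact closure of volume at least $2^{-n_k}V_k$. The extension does not
depend on $w((k+1)p-1)$. The Brunn--Minkowski inequality therefore gives
\begin{equation}\label{eq_BM}
V_{k+1}^{1/d'}\ge2^{(\xi-n_k)/d'}V_k^{1/d'}+c'b_w,
\end{equation}
where $c'>0$ depends only on $d'$. Any $j$ consecutive terms $n_k$ sum to
at most $jpR(S)+|\mathcal E|\le j\xi+|\mathcal E|$. Iterating
\eqref{eq_BM} gives
$V_k^{1/d'}\ge c'b_wk2^{-|\mathcal E|/d'}\to\infty$. All states in one of
these sets receive the same estimate, so the filter is not secure.

Suppose that \eqref{cond_D} fails for $\Pat$, and take $S=\V$. The sets of
all reachable states $x(kp)$ satisfy \eqref{eq_BM} with $n_k=0$. So the
largest reachable $\norm{x(kp)}_2$ tends to infinity. Split each $\Pat_r$
into disjoint sets $\Pat_r'$ and $\Pat_r''$ of size at most $s$. In one
run, the state is $x(t)$ and the attacker zeroes the observations of
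$\Pat'_{t\bmod p}$. In another, the state is zero and the attacker feeds
$C_ix(t)$ to the agents of $\Pat''_{t\bmod p}$. All observations agree in
the two runs. In one of them the error at time $kp$ is at least
$\norm{x(kp)}_2/2$, so no filter is secure.\hfill$\blacksquare$

\section{Examples}\label{sec_ex}
The examples below are calculations from Theorem~\ref{thm_main}. No
simulation was run.

\emph{The plant of \cite{he19}.} Let $N=100$ and
$A=\left[\begin{smallmatrix}1.01&0.1\\0.1&1.1\end{smallmatrix}\right]$,
and let each $C_i$ be $[1,0]$, $[0,1]$ or $[1,1]/\sqrt2$. The eigenvalues
are about $1.165$ and $0.945$, so $p=1$ and $h(A)\approx0.22$. The
unstable eigenvector has positive entries, so every sensor sees it. Thus
\eqref{cond_D} holds exactly when $s\le49$. By Corollary~\ref{cor}, one
bit per link every four steps withstands $49$ moving attacks on any
connected graph. The conditions of \cite{he19,he22} require $s\le33$,
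however many consensus rounds are used.

\emph{The role of a return link.} Let $A=a>1$, $C_i=1$ and $s\ge1$. Then
$h_s(S)=\log a$ for $|S|\le s$, and $h_s(S)=0$ otherwise. Take two
complete clusters $\V_1$ and $\V_2$, of $2s+1$ and $2s$ agents, with
internal rates above $\log a$. Join them by one link in each direction. A
secure filter exists however small these two rates are, although
$h_{2s}(\V_2)=\log a$.

Now delete the link into $\V_1$, and let the other link have rate
$R<\log a$. Consider noise-free runs with zero initial estimates and no
attack on $\V_1$. For each $t$, two initial states in $[-\eta_0,\eta_0]$
at distance at least $\eta_02^{-Rt}$ send the same bits to $\V_2$ before
time $t$. Let half of $\V_2$ observe each of the two trajectories. Either
could be the true one, so the worst-case error is at least
$\eta_0(a2^{-R})^t/2$. Strong connectivity is therefore essential to the
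threshold $h_s$.

\emph{Fixed and moving attacks can differ.} Let
$A=a\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with $a>1$,
and let $s=1$. Let $S$ consist of two agents with sensors $[1,0]$ and
$[0,1]$. Each sensor alone observes the plant, so $h_1(S)=0$ in the fixed
model. In the moving model $p=2$, and alternating between the two sensors
hides the line spanned by $[1,0]^\top$. Then $h_1(S)=\log a$.

\section{Conclusions}\label{sec_con}
On a strongly connected network with known bounds and nonzero process
noise, secure distributed filtering is possible exactly when detectability
survives $2s$ erasures per step and each cut carries more than the entropy
hidden by $s$ erasures. This holds for fixed and moving attacks and for
arbitrarily unstable plants. We leave open the best error constant at
given rates, efficient filters near the threshold, and the exact condition
for graphs that are not strongly connected.

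\end{document}
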